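# A Sharp Locality Threshold for Selecting Weighted Capacitated Vertex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In capacitated vertex cover, a chosen vertex $v$ may cover at most $B_v$ edges. We ask how much extra capacity the vertices of a network need in order to select a cheap cover *locally*, that is, in a number of rounds that depends only on a known degree bound $\Delta$. The instance is weighted and assumed feasible. An assignment of the edges to the selected vertices must exist, but it is not part of the output.

We determine the answer exactly. With capacities $2B_v$, a deterministic primal-dual algorithm selects a cover of weight at most $2+\epsilon$ times the original optimum in $O(\log(\Delta/\epsilon)/\epsilon)$ rounds. This bound depends neither on the number $n$ of vertices nor on the weights. One unit of capacity less is not enough. For every fixed uniform capacity $B$, selecting a cover with capacities $2B-1$ and any constant approximation ratio takes $\Omega(\log n)$ rounds, even with degrees at most $3B$, polynomial weights and private randomness. For fixed $B\ge2$, ratio at least 10, bounded degrees and polynomial weights, we give a matching upper bound.

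**Keywords:** Capacitated Vertex Cover, Local Algorithms, Bicriteria Approximation, Primal-Dual Method

## 1 Introduction

An instance of *capacitated vertex cover* (capVC) is a simple graph $G=(V,E)$ on $n$ vertices, with a weight $w_v\ge0$ and an integer capacity $B_v\ge1$ at each vertex. Given integers $K=(K_v)_{v\in V}$, call $C\subseteq V$ a *$K$-cover* if there is a map $\pi:E\to C$ such that

1. $\pi(e)$ is an endpoint of $e$ for every edge $e$, and
2. $|\pi^{-1}(v)|\le K_v$ for every $v\in C$.

The instance is *feasible* if it has a $B$-cover, and $\mathtt{opt}$ is the least weight of a $B$-cover. We speak of $2B$-covers and $(2B-1)$-covers when $K_v=2B_v$ and $K_v=2B_v-1$, respectively. Their weights are always compared with $\mathtt{opt}$.

We use the synchronous message-passing model on $G$. The vertices know an integer $\Delta\ge2$ that bounds all degrees. An algorithm *selects* $C$ if every vertex learns whether it belongs to $C$. It is *local* if its number of rounds is bounded by a function of $\Delta$.

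Grandoni, Könemann, Panconesi and Sozio [9] gave a sequential algorithm that finds a $2B$-cover of weight at most $2\,\mathtt{opt}$. Their distributed version has ratio $2+\epsilon$ and uses capacities $(4+\epsilon)B_v$. It takes $O(\log(nW)/\epsilon)$ rounds, where $W$ is the ratio between the extreme weights. It works in two phases: the first selects the vertices, and the second assigns the remaining edges.

Assigning edges is not a local task for any constant violation. An assignment with loads at most $k$ is an orientation with out-degrees at most $k$. For constant $k$, finding one deterministically takes $\Omega(\log n)$ rounds already on bounded-degree trees, which are feasible with unit capacities. Indeed, a faster algorithm would also produce such an orientation of a $(2k+2)$-regular graph of logarithmic girth, where none exists (see [2, 16] for this type of argument).

This obstruction says nothing about the first phase, although the whole cost of the solution is decided there. We therefore ask:

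> *For which relaxed capacities can a cheap cover be selected locally?*

We show that the answer is $2B_v$, exactly. At this capacity the ratio $2+\epsilon$ is attainable locally, and at $2B_v-1$ no constant ratio is.

It is easy to see why the factor 2 should matter. Suppose that every vertex $v$ of a vertex cover $C$ has at most $B_v$ neighbors outside $C$. Feasibility guarantees that the edges inside $C$ can be assigned within the original capacities, so $C$ is a $2B$-cover. However, enforcing this condition cheaply is as hard as set cover: give each element vertex weight zero and a capacity one less than its degree, as in [5]. To reach a constant ratio we allow a vertex to spend most of its doubled capacity on outside edges. We must then show that its inside edges can be absorbed elsewhere, by an assignment that the algorithm never computes.

**Related work.** Guha et al. [10] introduced capacitated vertex cover with soft capacities. For hard capacities, Chuzhoy and Naor [5] gave a 3-approximation for unit weights and proved that the weighted problem is as hard as set cover. The ratio for unit weights was improved to 2 by Gandhi et al. [8] and extended to hypergraphs by Kao [11] and Wong [18]. Kao, Tu and Lee [12] obtained sequential bicriteria trade-offs in a model where extra copies of a vertex are paid for.

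In the distributed setting, the closest work besides [9] is that of Kuhn and Moscibroda [13] on capacitated dominating sets. For general graphs their bicriteria algorithm takes time polylogarithmic in $n$. We know of no earlier study of local selection for weighted capVC.

Without capacities, a $(2+\epsilon)$-approximate weighted vertex cover can be found in $O(\log\Delta/\log\log\Delta)$ rounds for fixed $\epsilon$ [1, 3], and this dependence on $\Delta$ is optimal [14]. No deterministic local algorithm has ratio $2-\epsilon$, even on cycles [6, 15].

We use several known ideas. The dual bound, and the rule that a tight vertex waits while it has too many edges, come from [9]. Geometrically growing dual increments are standard in distributed covering; see for instance [3]. Repeated removal of low-degree vertices appears in [2, 9]. Running such a removal for all thresholds at once, by iterating an order statistic, is familiar from distributed core decomposition [4, 17]. Our pricing phase is a form of bootstrap percolation, and we bound its spread by the usual edge count. The lower bound follows Linial's comparison of trees with graphs of high girth [16].

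**Our contribution.** We first develop a selection procedure that raises dual variables at all weight scales simultaneously. On its own it gives a running time independent of $n$, though not of the weights.

**Theorem 1** *Consider feasible capVC instances with $B_v\ge2$ for all $v$ and weights in a known range $[1,W]$. A deterministic distributed algorithm selects a $(2B-1)$-cover of weight at most $10\,\mathtt{opt}$ in $O(\log(\Delta W))$ rounds.*

Our main result is that one more unit of capacity removes the dependence on the weights.

**Theorem 2** *Let $\epsilon\in(0,1]$. On every feasible capVC instance, a deterministic distributed algorithm selects a $2B$-cover of weight at most $(2+\epsilon)\mathtt{opt}$ in $O(\log(\Delta/\epsilon)/\epsilon)$ rounds.*

This algorithm needs no identifiers and no global information other than $\Delta$ and $\epsilon$. A message holds at most two numbers, each of which is zero or an input weight. Like the algorithm of Theorem 1, it does not output an assignment or test feasibility.

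When all capacities equal $\Delta$, the problem is ordinary vertex cover. By the results quoted above, the constant 2 in the ratio is therefore best possible for deterministic local algorithms. For fixed $\epsilon$, the dependence of the running time on $\Delta$ is optimal up to a factor $O(\log\log\Delta)$. We leave that factor open.

The capacities in Theorem 2 cannot be lowered at all.

**Theorem 3** *Let $B,n\ge1$ be integers and let $\alpha,W\ge1$. Consider a $t$-round algorithm that may use unique identifiers, unbounded messages and private random bits. Suppose that on every feasible $n$-vertex instance with uniform capacity $B$, degrees at most $3B$ and weights in $\{1,W\}$, it selects a $(2B-1)$-cover of weight at most $\alpha\,\mathtt{opt}$ with probability at least $2/3$. Then*
$$t\ \ge\ \tfrac14\log_{2B}\min\{n,\,W/\alpha\}-4 .$$

Theorems 2 and 3 answer our question.

**Corollary 1** *Let $K$ be a function from the positive integers to the positive integers. The following are equivalent.*

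*(a) Some local algorithm selects, on every feasible weighted instance, a cover for the capacities $K(B_v)$ with approximation ratio bounded by a function of $\Delta$.*

*(b) $K(b)\ge2b$ for every $b\ge1$.*

Theorem 1 shows that the lower bound has the right order. Fix a uniform capacity $B\ge2$, the degree bound $3B$ and a ratio $\alpha\ge10$. Let the weights lie in $[1,W]$, with $W$ at most polynomial in $n$. Then selection takes $\Theta(\log W)$ rounds with capacity $2B-1$, and $O(1)$ rounds with capacity $2B$.

**Organization of the paper.** Section 2 presents the selection procedure and proves Theorem 1. Section 3 adds a pricing phase and proves Theorem 2. Section 4 proves Theorem 3.

## 2 A primal-dual selection procedure

In this section and the next, the instance is feasible and $C^*$ is an optimal $B$-cover. We assume $B_v\le\Delta$. Lowering larger capacities to $\Delta$ leaves the $B$-covers unchanged and only strengthens our conclusions.

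### 2.1 A counting formulation

Let $\Gamma(v)$ be the set of neighbors of $v$, and let $d(v,X)=|\Gamma(v)\cap X|$. We write $e(X)$ for the number of edges inside $X$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. Vertex quantities are summed over sets, as in $B(X)=\sum_{v\in X}B_v$. Feasibility implies
$$e(X)\le B(X)\qquad\text{for all }X\subseteq V. \tag{1}$$

Given a vertex cover $C$, let $\ell_v=d(v,V\setminus C)$ for $v\in C$. This is the number of edges that $v$ is forced to take.

**Lemma 1** *A vertex cover $C$ is a $K$-cover if $\ell(S)+e(S)\le K(S)$ for every $S\subseteq C$.*

*Proof:* Let $F\subseteq E$, and let $S$ be the set of endpoints of $F$ that lie in $C$. Each edge of $F$ lies inside $S$ or joins $S$ to $V\setminus C$. Hence $|F|\le K(S)$. By Hall's theorem, $E$ can be matched into a set that contains $K_v$ copies of each $v\in C$, with every edge matched to a copy of an endpoint. ∎

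Our lower bounds on $\mathtt{opt}$ come from the following inequality.

**Lemma 2** *For disjoint sets $N,P\subseteq V$,*
$$e(N)+e(N,P)+e(P)-B(P)\ \le\sum_{v\in N\cap C^*}d(v,N\cup P).$$

*Proof:* Of the edges inside $N\cup P$, an assignment for $C^*$ gives at most $B(P)$ to $P$. It gives all the others to vertices of $N\cap C^*$. ∎

This is an instance of weak duality for the linear program of [9]. The set $N$ plays the role of the non-tight vertices, and $P$ that of the tight vertices that are still waiting.

### 2.2 The algorithm

The procedure SELECT has parameters $\sigma,\kappa\in(0,1)$ and $M\ge\Delta$. Each vertex is given an *initial price* $p_v^0\ge w_v$. We require
$$\sum_{v\in V}B_v\,(p_v^0-w_v)\le M\cdot\mathtt{opt}. \tag{2}$$
Put
$$T=\lceil\log_{1+\sigma}(M/\sigma)\rceil,\qquad \eta_i=(1+\sigma)^{i-T}.$$
Thus $\eta_0\le\sigma/M$ and $\eta_T=1$.

Besides its price $p_v^i$, vertex $v$ keeps a *floor* $f_v^i$. The floor is $w_v$ until $v$ joins the cover, and zero afterwards. We start with $C=\emptyset$ and $f_v^0=w_v$. In iteration $i=0,1,\dots,T$, every vertex $v$ sends $(p_v^i,f_v^i)$ to its neighbors and performs two steps.

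**Step 1:** Vertex $v$ *pays*
$$m_v^i=\eta_i\sum_{u\in\Gamma(v)}\min\{f_v^i,\,p_u^i\}.$$
If $v\notin C$ and $\sum_{j\le i}m_v^j\ge w_v$, then $v$ joins $C$. It sets $f_v^{i+1}=0$ if it is now in $C$, and $f_v^{i+1}=w_v$ otherwise.

**Step 2:** Say that $v$ is *overloaded at scale* $s>0$ if
$$|\{u\in\Gamma(v):p_u^i\ge s\}|+\kappa\,|\{u\in\Gamma(v):f_u^i\ge s\}|\ >\ 2(1+\sigma)B_v. \tag{3}$$
Let $q_v^i$ be the largest such $s$, or zero if there is none. Vertex $v$ sets
$$p_v^{i+1}=\max\{f_v^{i+1},\ \min\{p_v^i,q_v^i\}\}.$$

The output is the final set $C$. The procedure takes $T+1=O(\log(M/\sigma)/\sigma)$ rounds.

Vertex $v$ is overloaded exactly at the scales in $(0,q_v^i]$, and a positive $q_v^i$ is one of the values that $v$ received. Floors and prices never increase, and $f_v^i\le p_v^i$ always holds.

As an example, take a path $a,c,b$ with unit capacities, weights $1,0,10$ and initial prices $1,1,10$. Let $\sigma=1/30$ and $\kappa=4\sigma$. The center $c$ joins at once, but it is overloaded at scales up to 1 and keeps its price. Both ends pay at the same rate until $a$ joins. One iteration later the price of $c$ drops to zero, and $b$ stops paying. The output is the optimal cover $\{a,c\}$.

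### 2.3 Analysis

We first show that no vertex overpays by much.

**Lemma 3** *Each payment of a vertex $v$ is at most $2\sigma w_v$, and its payments total at most $(1+2\sigma)w_v$.*

*Proof:* We have $m_v^0\le\eta_0\Delta w_v\le\sigma w_v$. Since floors and prices do not increase, $m_v^{j+1}\le(1+\sigma)m_v^j$. If $v$ has not joined before iteration $i$, then $\sum_{j<i}m_v^j\le w_v$, and so
$$m_v^i=m_v^0+\sum_{j<i}(m_v^{j+1}-m_v^j)\le\sigma w_v+\sigma\sum_{j<i}m_v^j\le2\sigma w_v .$$
After joining, $v$ pays nothing. ∎

**Lemma 4** *The output satisfies $\big(1-\kappa-2\sigma(1+\kappa)\big)\,w(C)\le(2+6\sigma)\,\mathtt{opt}$.*

*Proof:* For $s>0$ define
$$N_i(s)=\{v:s\le f_v^i\},\qquad P_i(s)=\{v:f_v^i<s\le p_v^i\}.$$
We suppress the argument $s$, and all integrals are over $s\in(0,\infty)$. Let
$$x_i=\eta_i\!\int\! e(N_i),\quad y_i=\eta_i\!\int\! e(N_i,P_i),\quad z_i=\eta_i\!\int\! e(P_i),\quad c_i=\eta_i\!\int\! B(P_i).$$
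Let $x,y,z,c$ be the respective sums over $i=0,\dots,T$.

A payment can be written as
$$m_v^i=\eta_i\int\mathbf 1[v\in N_i]\;d(v,N_i\cup P_i). \tag{4}$$
The sum of all payments is therefore $2x+y$. Every member of $C$ has paid its weight, so
$$w(C)\le2x+y. \tag{5}$$

Apply Lemma 2 to $N_i$ and $P_i$, integrate, multiply by $\eta_i$ and sum over $i$. By (4) and Lemma 3,
$$x+y+z-c\le\sum_{v\in C^*}\sum_i m_v^i\le(1+2\sigma)\,\mathtt{opt}. \tag{6}$$

It remains to bound $c$. By (2),
$$c_0=\eta_0\sum_vB_v(p_v^0-w_v)\le\sigma\,\mathtt{opt}.$$
We charge each later term to the preceding iteration. Let $i<T$, and let $J_i$ be the set of vertices that join in iteration $i$. A vertex $v\in P_{i+1}(s)$ has $s\le\min\{p_v^i,q_v^i\}$. Hence it was overloaded at scale $s$ in iteration $i$, and it lies in $P_i(s)$ or in $J_i\cap N_i(s)$. Summing (3) over these vertices gives
$$2(1+\sigma)B(P_{i+1})\le(1+\kappa)\,e(N_i,P_i)+2e(P_i)+(1+\kappa)\sum_{v\in J_i\cap N_i}d(v,N_i\cup P_i).$$
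Multiplying by $\eta_i$ and integrating, we get
$$2c_{i+1}\le(1+\kappa)y_i+2z_i+(1+\kappa)\sum_{v\in J_i}m_v^i .$$
The sets $J_i$ are disjoint subsets of $C$, so Lemma 3 yields
$$2c\le2\sigma\,\mathtt{opt}+(1+\kappa)y+2z+2\sigma(1+\kappa)\,w(C).$$
Adding this to twice (6), we obtain
$$2x+(1-\kappa)y-2\sigma(1+\kappa)\,w(C)\le(2+6\sigma)\,\mathtt{opt}.$$
By (5), the first two terms sum to at least $(1-\kappa)w(C)$. ∎

We turn to the capacities. From now on $\ell_v$ refers to the output $C$. For $X\subseteq C$, call $v\in X$ *sparse in $X$* if
$$(1+\kappa)\ell_v+d(v,X)\le2(1+\sigma)B_v. \tag{7}$$

**Lemma 5** *The set $C$ is a vertex cover. Suppose that $X\subseteq C$ is nonempty and that no vertex is sparse in $X$. Then $X$ has a neighbor in $V\setminus C$. If $s$ is the least weight of such a neighbor, then $p_v^0<s$ for some $v\in X$.*

*Proof:* Let $u\notin C$. Its floor is always $w_u$, and its last payment is less than $w_u$. In particular $w_u>0$. Since $\eta_T=1$,
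$$p_v^T<w_u\qquad\text{for all }v\in\Gamma(u). \tag{8}$$
If a neighbor $v$ were also outside $C$, we would get $w_v\le p_v^T<w_u$, and by symmetry $w_u<w_v$. Thus $C$ is a vertex cover.

Now sum the negation of (7) over $X$. By (1),
$$(1+\kappa)\ell(X)+2e(X)>2B(X)\ge2e(X).$$
Hence $\ell(X)>0$, so $s$ is defined and positive.

Assume that $p_v^0\ge s$ for all $v\in X$. We show by induction on $i$ that $p_v^i\ge s$ on $X$. Every neighbor of $X$ outside $C$ has floor and price at least $s$ at all times. So if $p^i\ge s$ on $X$, the left side of (3) is at least $(1+\kappa)\ell_v+d(v,X)$ for each $v\in X$. As $v$ is not sparse, it is overloaded at scale $s$, and $p_v^{i+1}\ge s$.

At $i=T$ this contradicts (8) for an outside neighbor $u$ of weight $s$. ∎

*Proof of Theorem 1:* Run SELECT with $\sigma=1/30$, $\kappa=2/3$ and $M=2\Delta^2W$. Set $p_v^0=W$, except that isolated vertices take $p_v^0=w_v$. There are at most $(\Delta+1)|C^*|\le2\Delta\,\mathtt{opt}$ non-isolated vertices, so (2) holds. The number of rounds is $O(\log(\Delta W))$. Lemma 4 gives $\frac29w(C)\le\frac{11}5\mathtt{opt}$, and so $w(C)\le10\,\mathtt{opt}$.

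Isolated vertices are sparse, and all other vertices have initial price $W$. By Lemma 5, every nonempty subset of $C$ therefore has a sparse vertex. Order any $S\subseteq C$ by repeatedly removing one. If $v$ has $d_v$ later neighbors in $S$, then $\frac53\ell_v+d_v\le\frac{31}{15}B_v$. Since $B_v\ge2$,
$$2\ell_v+d_v\le\tfrac{62}{25}B_v<3B_v-1 .$$
By integrality, $2\ell_v+d_v\le3B_v-2$. Summing over $S$ and adding (1) gives
$$2\ell(S)+2e(S)\le4B(S)-2|S|.$$
By Lemma 1, $C$ is a $(2B-1)$-cover. ∎

## 3 A local algorithm

The term $\log W$ in Theorem 1 comes from starting all prices at the largest weight. For a local algorithm we need initial prices that satisfy (2) with $M$ depending on $\Delta$ only. With such prices, large subsets of $C$ may have no sparse vertex, and the last proof breaks down. We will instead find sparse vertices near the places where $\ell_v\ge B_v$, and use feasibility for the rest of the graph.

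The algorithm has two phases.

**Pricing.** Each vertex computes an initial price. The price exceeds its weight only if nearby capacities force the optimum to pay at that scale.

**Selection.** The vertices run SELECT from these prices.

The parameters are
$$\sigma=\epsilon/30,\qquad\kappa=4\sigma,\qquad M=2\Delta^2,\qquad R=1+\left\lceil\frac{\ln(2\Delta^3)}{2\sigma}\right\rceil .$$

### 3.1 Pricing phase

Write $\max_k$ for the $k$-th largest element of a multiset, with value zero if there are fewer than $k$ elements. For each neighbor $u$, vertex $v$ computes
$$\tau_{v,u}=\max\nolimits_{B_v}\{w_a:a\in\Gamma(v)\setminus\{u\}\}$$
and sends it to $u$. It then computes, for $j=0,\dots,R-1$,
$$h_v^0=\max\Big\{w_v,\ \max_{u\in\Gamma(v)}\min\{\tau_{v,u},\tau_{u,v}\}\Big\},$$
$$h_v^{j+1}=\max\Big\{h_v^j,\ \max\nolimits_{B_v+1}\{h_u^j:u\in\Gamma(v)\}\Big\}.$$
The initial price is $p_v^0=h_v^R$. The phase takes $R+2$ rounds.

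A large value can spread to a number of vertices that is exponential in $R$. The next lemma shows that the optimum grows along with it.

**Lemma 6** *The prices $p_v^0=h_v^R$ satisfy (2) with $M=2\Delta^2$.*

*Proof:* Fix $s>0$. Let $N=\{v:w_v\ge s\}$ and $Q_j=\{v:w_v<s\le h_v^j\}$, so that $Q_j\subseteq Q_{j+1}$. For $Q$ disjoint from $N$, define the *excess*
$$\mathrm{ex}(Q)=e(N,Q)+e(Q)-B(Q)=\sum_{v\in Q}\Big(d(v,N)+\tfrac12d(v,Q)-B_v\Big).$$

A vertex $v\in Q_0$ has a neighbor $u$ with $\tau_{v,u}\ge s$ and $\tau_{u,v}\ge s$. In particular, $v$ has at least $B_v$ neighbors in $N\setminus\{u\}$. If $u\in N$, then $d(v,N)\ge B_v+1$. Otherwise $u\in Q_0$, and $d(v,Q_0)\ge1$. In both cases $v$ contributes at least $1/2$, so $\mathrm{ex}(Q_0)\ge|Q_0|/2$.

A vertex $v\in Q_{j+1}\setminus Q_j$ has at least $B_v+1$ neighbors in $N\cup Q_j$. Therefore
$$\mathrm{ex}(Q_{j+1})\ge\mathrm{ex}(Q_j)+|Q_{j+1}\setminus Q_j|,$$
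and by induction $\mathrm{ex}(Q_R)\ge|Q_R|/2$.

Lemma 2 gives $\mathrm{ex}(Q_R)\le\Delta|N\cap C^*|$. Hence
$$B(Q_R)\le\Delta|Q_R|\le2\Delta^2|N\cap C^*|.$$
Integrated over $s>0$, the left side is $\sum_vB_v(h_v^R-w_v)$ and the right side is $2\Delta^2\mathtt{opt}$. ∎

### 3.2 Selection phase

Let $C$ be the output of SELECT. To prove that it is a $2B$-cover, we trace the pricing phase inside an arbitrary set $X\subseteq C$. Define
$$Z_0(X)=\{v\in X:\ \ell_v\ge B_v\text{ and some }u\in\Gamma(v)\cap X\text{ has }\ell_u\ge B_u\},$$
$$Z_{j+1}(X)=Z_j(X)\cup\{v\in X:\ \ell_v+d(v,Z_j(X))>B_v\}.$$
These sets are used only in the analysis. By induction on $j$, if $X'\subseteq X$ then $Z_j(X')\subseteq Z_j(X)$.

**Lemma 7** *Every nonempty $X\subseteq C$ contains a vertex that is sparse in $X$ or lies outside $Z_R(X)$.*

*Proof:* Suppose that no vertex is sparse in $X$, and let $s$ be as in Lemma 5. Each $v\in X$ has $\ell_v$ neighbors outside $C$, all of weight at least $s$. We claim that $h_v^j\ge s$ for every $v\in Z_j(X)$.

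For $j=0$, let $u$ be the neighbor of $v$ in the definition of $Z_0(X)$. Both $u$ and $v$ are in $C$, so neither is counted among the outside neighbors of the other. Thus $\tau_{v,u}\ge s$ and $\tau_{u,v}\ge s$.

For the induction step, a vertex of $Z_j(X)$ has $h_v^{j+1}\ge h_v^j\ge s$. A vertex $v\in Z_{j+1}(X)\setminus Z_j(X)$ has at least $B_v+1$ neighbors in $(V\setminus C)\cup Z_j(X)$. Each such neighbor $u$ has $h_u^j\ge s$, so $h_v^{j+1}\ge s$.

By Lemma 5, some $v\in X$ has $h_v^R=p_v^0<s$. By the claim, this vertex is outside $Z_R(X)$. ∎

The next lemma is the central step. Inside a set that violates Hall's condition, we find a chain of subsets that starts large and grows geometrically for too many steps.

**Lemma 8** *The set $C$ is a $2B$-cover.*

*Proof:* Suppose not. By Lemmas 1 and 5, some $S\subseteq C$ has
$$\ell(S)+e(S)>2B(S).$$
Both sides are additive over the components of $G[S]$, so we may assume that $G[S]$ is connected. By (1),
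$$\ell(S)>B(S). \tag{9}$$
Adding $4\sigma$ times (9) to the previous inequality gives
$$(1+4\sigma)\ell(S)+e(S)>(2+4\sigma)B(S). \tag{10}$$

*The chain.* Order $S$ by repeatedly removing a vertex provided by Lemma 7. Let $X_v$ consist of $v$ and all later vertices. Then each $v$ is sparse in $X_v$ or lies outside $Z_R(X_v)$. For $A\subseteq S$, let $d^+(v,A)$ be the number of later neighbors of $v$ in $A$. Define
$$A_0=\{v\in S:\ \ell_v\ge B_v\text{ and some later neighbor }u\in S\text{ has }\ell_u\ge B_u\},$$
$$A_{j+1}=A_j\cup\{v\in S:\ \ell_v+d^+(v,A_j)>B_v\}.$$

We claim that $v\in A_j$ implies $v\in Z_j(X_v)$. This is immediate for $j=0$. Assume it for $j$. Then it carries over to index $j+1$ for the vertices of $A_j$, so let $v\in A_{j+1}\setminus A_j$. Each later neighbor $u\in A_j$ of $v$ lies in $Z_j(X_u)\subseteq Z_j(X_v)$. Hence $\ell_v+d(v,Z_j(X_v))>B_v$, which proves the claim.

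It follows that every $v\in A_R$ is sparse in $X_v$:
$$(1+4\sigma)\ell_v+d^+(v,S)\le(2+2\sigma)B_v\qquad(v\in A_R). \tag{11}$$

*The chain starts large.* Every $v\in S$ with $\ell_v>B_v$ belongs to $A_1$. Let $U=\{v\in S:\ell_v<B_v\}$. By (9) and integrality,
$$0<\sum_{v\in S}(\ell_v-B_v)\le(\Delta-1)|A_1|-|U| .$$
Thus $A_1\neq\emptyset$ and $|A_1\cup U|\le\Delta|A_1|$.

All other vertices of $S$ have $\ell_v=B_v$. No two of them are adjacent, because the earlier one would belong to $A_0\subseteq A_1$. Since $G[S]$ is connected and $A_1\ne\emptyset$, each of them has a neighbor in $A_1\cup U$. Hence $|S|\le(\Delta+1)\Delta|A_1|$, and
$$B(S)\le\Delta|S|\le2\Delta^3B(A_1). \tag{12}$$

*The chain grows.* Fix $1\le j<R$. We bound the left side of (10), counting each edge of $G[S]$ at its earlier endpoint. There are three contributions.

- The vertices of $A_{j+1}$ contribute at most $(2+2\sigma)B(A_{j+1})$, by (11).
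- A vertex $v\in S\setminus A_{j+1}$ has $\ell_v+d^+(v,A_j)\le B_v$. Its outside edges and its edges to later vertices of $A_j$ contribute at most $(1+4\sigma)B_v$.
- Every remaining edge has both ends in $S\setminus A_j$. By (1), there are at most $B(S\setminus A_j)$ of them.

Therefore
$$\begin{aligned}(1+4\sigma)\ell(S)+e(S)&\le(2+2\sigma)B(A_{j+1})+(1+4\sigma)B(S\setminus A_{j+1})+B(S\setminus A_j)\\&=(2+4\sigma)B(S)+(1-2\sigma)B(A_{j+1})-B(A_j).\end{aligned}$$
Comparing with (10), we get $B(A_j)<(1-2\sigma)B(A_{j+1})$. By the choice of $R$,
$$B(A_1)<(1-2\sigma)^{R-1}B(A_R)\le\frac{B(S)}{2\Delta^3},$$
which contradicts (12). ∎

*Proof of Theorem 2:* By Lemma 8, the output is a $2B$-cover. By Lemma 6, we may apply Lemma 4. With $\kappa=4\sigma$ and $\sigma\le1/30$, the coefficient of $w(C)$ there is $1-6\sigma-8\sigma^2\ge1-7\sigma$. Hence
$$w(C)\le\frac{2+6\sigma}{1-7\sigma}\,\mathtt{opt}=\Big(2+\frac{20\sigma}{1-7\sigma}\Big)\mathtt{opt}\le(2+\epsilon)\,\mathtt{opt}.$$
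The two phases take $R+T+3=O(\log(\Delta/\epsilon)/\epsilon)$ rounds. Every transmitted value is obtained from zero and the input weights by taking order statistics, so it is itself zero or an input weight. ∎

## 4 A Lower Bound

We construct a graph in which capacity $2B-1$ falls short by a single edge, so that some expensive vertex must be selected. No small neighborhood in this graph needs an expensive vertex.

We use the theorem of Erdős and Sachs [7] in the following form: for all integers $d\ge2$ and $g\ge3$, there is a $d$-regular graph of girth at least $g$ with at most $d^g$ vertices.

Given $B\ge1$ and $t\ge0$, let $H$ be such a graph with $d=2B$ and $g=2t+4$, and let $m$ be its number of vertices. Attach $B-1$ new *leaves* to every vertex of $H$, and one further leaf to a distinguished vertex $r$. Give weight 1 to the vertices of $H$, weight $W$ to the leaves, and capacity $B$ to all. Call this instance $G_{B,t}$. Its degrees are at most $3B$, and its number of vertices is
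$$L=Bm+1\le(2B)^{2t+5}.$$

For a leaf $z$, obtain $G_{B,t}^z$ from $G_{B,t}$ by deleting every edge that has an endpoint at distance more than $t+1$ from $z$.

**Lemma 9** *The instance $G_{B,t}$ is feasible, and each of its $(2B-1)$-covers contains a leaf. For every leaf $z$, the set $V(H)$ is a $B$-cover of $G_{B,t}^z$.*

*Proof:* An Eulerian orientation of $H$ assigns $B$ edges to each of its vertices, and every leaf can take its own edge. Thus $G_{B,t}$ is feasible. It has $(2B-1)m+1$ edges, which is more than the vertices of $H$ can take with capacity $2B-1$.

Since the girth exceeds $2t+3$, the vertices within distance $t+1$ of $z$ induce a tree. Those that belong to $H$ form a subtree. Root this subtree at $r$ if it contains $r$, and anywhere otherwise. Let each of its vertices take the edge to its parent and its remaining edges to leaves. The root takes at most $B$ edges, and every other vertex takes at most $1+(B-1)$. ∎

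*Proof of Theorem 3:* We show that $\min\{n,W/\alpha\}\le12L^2$. This suffices, because $12L^2\le(2B)^{4t+14}$. So assume $n\ge12L^2$, and split off $k=\lfloor n/L\rfloor\ge12L$ disjoint blocks of $L$ identifiers each.

For each block $j$, consider the instance that has a copy of $G_{B,t}$ on this block and $n-L$ further isolated vertices of weight 1. By Lemma 9, the algorithm selects a leaf with probability at least $2/3$. Hence some leaf $z_j$ is selected with probability at least $2/(3L)$.

Now form one $n$-vertex instance that has $G_{B,t}^{z_j}$ on block $j$ for every $j$, with the same identifiers as before. Any leftover vertices are isolated and have weight 1. By Lemma 9, this instance is feasible and $\mathtt{opt}\le kL$.

The vertices within distance $t$ of $z_j$ have the same inputs and incident edges as in the $j$-th instance above. So $z_j$ is still selected with probability at least $2/(3L)$. These $k$ events are independent, because the vertices $z_j$ lie in different components.

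Let $Y$ count the selected vertices $z_j$. Its mean is $\mu\ge2k/(3L)\ge8$. By the Chernoff bound,
$$\Pr[Y\le\mu/2]\le e^{-\mu/8}\le 1/e<2/3 .$$
Thus, with positive probability, the algorithm succeeds and $Y>k/(3L)$. In such an execution
$$\frac{Wk}{3L}<\alpha\,\mathtt{opt}\le\alpha kL,$$
and so $W/\alpha<3L^2$. ∎

Corollary 1 now follows. If $K(b)\ge2b$ for all $b$, apply Theorem 2 with $\epsilon=1$. If $K(b)\le2b-1$ for some $b$, apply Theorem 3 with $B=b$, $\Delta=3b$ and $W=n\to\infty$.

With $W=n$, Theorem 3 also shows that for fixed $B$ even the ratio $\sqrt n$ requires $\Omega(\log n)$ rounds at capacity $2B-1$. On the same instances, capacity $2B$ allows the ratio $2+\epsilon$ in a constant number of rounds.
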